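\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mud}{\mu_2^{\mathrm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline{\alpha}}
\newcommand{\up}{\overline{\alpha}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}

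\title{Global Optimization of the Bilevel Kantorovich Problem\\ and its Sharp Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bilevel Kantorovich problem, one chooses a marginal so that the resulting optimal transport plan minimizes a given objective. The problem is nonconvex, and the methods proposed for it so far are local or heuristic. We determine the cost of solving it globally. For every smooth, twisted, nondegenerate transport cost in dimension $d\ge2$, every fixed marginal with bounded density, and every Lipschitz function of finitely many Lipschitz measurements of the plan, we compute an exactly feasible, $\eps$-optimal solution in time $\exp(\eps^{-(d-1)/2}\log^{O(1)}(1/\eps))$. No regularity of the solution and no curvature condition on the cost are needed. For each of these costs, we show that the power $(d-1)/2$ is optimal under the Exponential Time Hypothesis, even for linear objectives. In contrast, linear misfit functionals with exact data can be minimized in time polynomial in $1/\eps$.
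\end{abstract}

\section{Introduction}\label{sc:intro}

Let $\Omega_1,\Omega_2\subset\R^d$ be compact, let $c$ be a continuous cost on $\Omega_1\times\Omega_2$, and let $\Pi(\mu_1,\mu_2)$ be the set of nonnegative couplings of two probability measures $\mu_i\in\mathfrak P(\Omega_i)$. The Kantorovich problem reads
\begin{equation}\label{pr:K}\tag{K}
\begin{array}{rl}
\inf\limits_{\pi} & \displaystyle\int_{\Omega_1\times\Omega_2}c\dd\pi\\[0.9em]
\text{s.t.} & \pi\in\Pi(\mu_1,\mu_2).
\end{array}
\end{equation}
In the series \cite{partI,partII,partIII}, Hillbrecht, Manns, and Meyer fix the marginal $\mu_2=\mud$ and study the bilevel problem
\begin{equation}\label{pr:BK}\tag{BK}
\begin{array}{rl}
\inf\limits_{\pi,\mu_1} & \Jcal(\pi,\mu_1)\\[0.5em]
\text{s.t.} & \mu_1\in\mathfrak P(\Omega_1),\quad \pi\text{ solves \eqref{pr:K} w.r.t. }\mu_1,\ \mud,\text{ and }c.
\end{array}
\end{equation}
One of their main applications is the identification of a transportation process from partial and noisy observations. The first two papers treat the existence of solutions and their approximation by means of the quadratic regularization of \cite{LMM}. How to compute solutions efficiently is left open in \cite[Section~1]{partII}. In \cite{partIII}, Hillbrecht derives the Bouligand subdifferential of a regularized, discrete marginal-to-transport-plan mapping and uses it in a trust region method. As he points out, the regularized problems are still nonconvex and the method is heuristic. The approximation results of the series, on the other hand, concern global minimizers.

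In the present paper, we determine how expensive it is to solve \eqref{pr:BK} globally. We consider objectives
\begin{equation}\label{eq:J}
\Jcal(\pi,\mu_1)=\Phi\Bigl(\int j_1\dd\pi,\dots,\int j_m\dd\pi\Bigr),
\end{equation}
where $\Phi$ is Lipschitz and each $j_l(x,y)$ is Lipschitz in $x$. This covers the misfit between $m$ sensor readings of $(\pi,\mu_1)$ and given data. It also covers the $L^1$ distance between the transport map and an arbitrary measurable map observed on a subdomain. We prove the following for every $d\ge2$ and every cost that is smooth and twisted in the sense of Assumption~\ref{as:cost}.
\begin{itemize}
\item If $\mud$ has a bounded density, then a feasible point of \eqref{pr:BK} whose value is within $\eps$ of the global minimum can be computed in time
\[
\exp\Bigl(C\eps^{-\frac{d-1}2}\log^{\frac{d+5}2}(1/\eps)+Cm\log(1/\eps)\Bigr),
\]
see Theorem~\ref{th:upper}.
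\item Under the Exponential Time Hypothesis (ETH), the power $(d-1)/2$ cannot be lowered for any of these costs. Under Gap-ETH, even the time $\exp(c_0\eps^{-(d-1)/2})$ does not suffice, for some $c_0>0$. This holds for linear objectives and uniform $\mud$, see Theorem~\ref{th:lower}.
\item If $\Jcal=\int j\dd\pi$ with a Lipschitz misfit $j\ge0$, and if the optimal value is zero, then time polynomial in $1/\eps$ suffices, see Theorem~\ref{th:exact}.
\end{itemize}

To put the first bound into perspective, note that an $\eps$-optimal marginal may need of order $\eps^{-d}$ atoms. Likewise, Bronshtein's entropy bound \cite{Bronshtein} and the stability of gradients of convex functions \cite{CCM} lead to an exhaustive search among $\exp(O(\eps^{-d}))$ plans. We know of no better global guarantee for \eqref{pr:BK}. A domain decomposition of a grid of width $\eps$ would suggest the power $d-1$. This is the tight power for the Euclidean traveling salesman problem \cite{KNW}. We gain a further square root because an interface only has to be resolved at scale $\sqrt\eps$: on average, mass of order $\sqrt\eps$ is then misplaced by a distance of order $\sqrt\eps$. The difficulty is that optimality in \eqref{pr:K} is a nonlocal constraint. Potentials may be singular or flat, and for general costs the set of sources serving one target need not be connected. Our main tool, Proposition~\ref{pp:cut}, shows that few inequalities nevertheless decouple the two sides of a suitable cut.

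The constraint in \eqref{pr:BK} is also the implementability constraint of multidimensional screening \cite{Rochet}. Figalli, Kim, and McCann \cite{FKM} relate the convexity of that problem to a curvature condition on the cost, and there are convergent schemes for convex functionals under a convexity constraint, see e.g.\ \cite{CLM,Oberman}. These results do not apply to \eqref{eq:J}, which is in general nonconvex in the potential even for the quadratic cost. General linear bilevel programs are strongly NP-hard \cite{HJS}, but this says nothing about a fixed cost in a fixed dimension.

Several of our ingredients have precedents. Recursive dissection by averaged cuts is due to Arora \cite{Arora}, and sampling a convex body at scale $\sqrt\eps$ is due to Dudley \cite{Dudley}. Lemma~\ref{lm:width} is close to an estimate of Carlier, Delalande, and M\'erigot \cite[Corollary~2.2]{CDM}. The lower bound follows the strategy of embedding a sparse formula into a grid \cite{Marx,MS,deBerg}. The iteration for exact data is a variant of a classical method for two-sided max-plus systems \cite{CGB}. What is new is the decoupling result and the realization of the grid problem by optimal plans.

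The paper is organized as follows. Section~\ref{sc:pot} fixes the setting and expresses \eqref{pr:BK} in terms of potentials. Section~\ref{sc:alg} contains the algorithms. Section~\ref{sc:low} contains the lower bound and a consequence for the finite-dimensional identification problem of \cite{partIII}.

\section{The Bilevel Problem in Terms of Potentials}\label{sc:pot}

We fix integers $d\ge2$ and $\Lambda\ge1$ and take $\Omega_1=\Omega_2=[0,1]^d$. Other boxes reduce to this case by affine changes of variables. We write $|\cdot|$ for the Euclidean norm and for the Lebesgue measure, and $\diam$ for the diameter in the maximum norm $|\cdot|_\infty$. Unless stated otherwise, $C$ denotes positive constants that depend only on $d$ and $\Lambda$.

\begin{assumption}\label{as:cost}
The cost $c$ is continuous, and $c(x,\cdot)\in C^1(\Omega_2)$ for every $x$. For all $x,x'\in\Omega_1$ and $y,y'\in\Omega_2$, the function $g=c(x,\cdot)-c(x',\cdot)$ satisfies
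\begin{equation}\label{eq:twist}
\Lambda^{-1}|x-x'|\le|\nabla g(y)|\le\Lambda|x-x'|,\qquad
|\nabla g(y)-\nabla g(y')|\le\Lambda|x-x'|\,|y-y'|.
\end{equation}
At rational points, $c$ can be evaluated to accuracy $1/k$ in time polynomial in $k$ and the bit length of the point.
\end{assumption}

By compactness, \eqref{eq:twist} holds with some $\Lambda$ for every $C^3$ cost such that $\nabla_yc(\cdot,y)$ is injective and $\det D^2_{xy}c\neq0$. Examples are $|x-y|^2/2$, $\sqrt{1+|x-y|^2}$, and, on disjoint boxes, $|x-y|^\rho$ with $\rho>1$. Assumption~\ref{as:cost} is in force throughout.

\begin{definition}
An \emph{instance} of \eqref{pr:BK} consists of
\begin{itemize}
\item a probability measure $\mud$ with density at most $\Lambda$;
\item a Borel map $j\colon\Omega_1\times\Omega_2\to[-1,1]^m$ with $|j(x,y)-j(x',y)|_\infty\le|x-x'|_\infty$;
\item a function $\Phi\colon\R^m\to\R$ that is $1$-Lipschitz w.r.t.\ $|\cdot|_\infty$.
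\end{itemize}
The objective is \eqref{eq:J}, and its infimum is denoted by $\Jcal^*$. The instance is \emph{linear} if $m=1$, $\Phi$ is the identity, and $j$ is $1$-Lipschitz in $(x,y)$ w.r.t.\ $|\cdot|_\infty$.
\end{definition}

Algorithms are deterministic Turing machines. They may query $\Phi$ at rational points, and $\int_Ej(x,y)\dd\mud(y)$ for rational points $x$ and rational cubes $E$. A query with accuracy $1/k$ costs $k$ steps.

Let $x_0$ be the center of $\Omega_1$, and set
\[
b(x,y)\coloneqq c(x_0,y)-c(x,y)-c(x_0,0)+c(x,0),\qquad \Lambda_1\coloneqq\sqrt d\,\Lambda,\qquad K\coloneqq2\Lambda_1+1.
\]
A coupling solves \eqref{pr:K} if and only if it maximizes $\int b\dd\pi$. By \eqref{eq:twist}, the functions $b(\cdot,y)$, $b(x,\cdot)$, and $\nabla_yb(x,\cdot)$ are $\Lambda_1$-Lipschitz, and $|b|\le d\Lambda$.

A \emph{potential} is a continuous function $\alpha$ on a nonempty compact set $X\subset\Omega_1$. We define
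\[
u_\alpha(y)\coloneqq\max_{x\in X}\bigl(\alpha(x)+b(x,y)\bigr),\qquad U_\alpha(y)\coloneqq u_\alpha(y)+\tfrac K2|y|^2 .
\]
The function $U_\alpha$ is convex and $C$-Lipschitz. At an interior point $y$ where it is differentiable, every maximizer $x$ satisfies $\nabla_yb(x,y)=\nabla u_\alpha(y)$. By \eqref{eq:twist}, there is only one such $x$, which we call $T_\alpha(y)$. We put
\[
\pi_\alpha\coloneqq(T_\alpha,\mathrm{id})_\#\mud,\qquad \mu_\alpha\coloneqq(T_\alpha)_\#\mud,\qquad \Jcal(\alpha)\coloneqq\Jcal(\pi_\alpha,\mu_\alpha).
\]

\begin{lemma}\label{lm:feasible}
For every potential $\alpha$, the pair $(\pi_\alpha,\mu_\alpha)$ is feasible for \eqref{pr:BK}. Every feasible pair arises in this way from a $\Lambda_1$-Lipschitz potential on $\Omega_1$ with $\alpha(x_0)=0$.
\end{lemma}

\begin{proof}
We have $b(x,y)\le u_\alpha(y)-\alpha(x)$ on $X\times\Omega_2$, with equality $\pi_\alpha$-a.e. This proves the first claim. By Kantorovich duality \cite[Theorem~5.10]{Villani}, every optimal plan is concentrated on $\{\alpha(x)+b(x,y)=u_\alpha(y)\}$ for some $\alpha$ with $\alpha=\min_y(u_\alpha(y)-b(\cdot,y))$. Such an $\alpha$ is $\Lambda_1$-Lipschitz, and we may add a constant to it. Since $\mud$ is absolutely continuous, the plan equals $\pi_\alpha$.
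\end{proof}

Next, we measure how sensitive $T_\alpha$ is to errors. Let $V\colon\Omega_2\to\R$ be convex and Lipschitz, and let $\delta>0$. At interior points of differentiability, set
\begin{align*}
\partial_\delta V(y)&\coloneqq\{q\in\R^d\colon V(y')\ge V(y)+q\cdot(y'-y)-\delta\text{ for all }y'\in\Omega_2\},\\
W^V_\delta(y)&\coloneqq\min\Bigl\{1,\ \sup_{q\in\partial_\delta V(y)}|q-\nabla V(y)|_\infty\Bigr\}.
\end{align*}

\begin{lemma}\label{lm:width}
It holds that $\int_{\Omega_2}W^V_\delta(y)^2\dd y\le8d(1+\Lip V)\,\delta$.
\end{lemma}

\begin{proof}
The $i$-th component of an element of $\partial_\delta V(y)$ is a $\delta$-subgradient of the restriction of $V$ to the line through $y$ in direction $e_i$. By Fubini's theorem, it therefore suffices to prove the claim in dimension one.

Let $R=1+\Lip V$ and $D(q,y)=V(y)-qy+\max_{y'}(qy'-V(y'))$. Then $\partial_\delta V(y)=\{q\colon D(q,y)\le\delta\}$ is an interval containing $V'(y)$, so
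\[
\tfrac12W^V_\delta(y)^2\le\int_{-R}^R|V'(y)-q|\,\mathbf 1_{\{D(q,y)\le\delta\}}\dd q .
\]
For fixed $q$, the function $D(q,\cdot)$ is convex and nonnegative with derivative $V'-q$. Its total variation on $\{D(q,\cdot)\le\delta\}$ is at most $2\delta$. Integrating over $y$ gives the bound $8R\delta$.
\end{proof}

\begin{corollary}\label{co:near}
Let $\alpha$ be a potential on $X$, and let $S\colon\Omega_2\to X$ be measurable with $\alpha(S(y))+b(S(y),y)\ge u_\alpha(y)-\delta$ a.e. Then $\int|S-T_\alpha|\dd\mud\le C\sqrt\delta$.
\end{corollary}

\begin{proof}
The function $\alpha(S(y))+b(S(y),\cdot)+\frac K2|\cdot|^2$ is a convex minorant of $U_\alpha$ and is within $\delta$ of it at $y$. Its gradient at $y$ thus belongs to $\partial_\delta U_\alpha(y)$. By \eqref{eq:twist}, we get $|S-T_\alpha|\le\Lambda_1W_\delta^{U_\alpha}$ a.e., and Lemma~\ref{lm:width} applies.
\end{proof}

In particular, $\Jcal(\alpha)$ is continuous under uniform convergence of $\alpha$. By Lemma~\ref{lm:feasible} and the Arzel\`a--Ascoli theorem, there is a $\Lambda_1$-Lipschitz potential $\alpha^\circ$ on $\Omega_1$ with $\alpha^\circ(x_0)=0$ and $\Jcal(\alpha^\circ)=\Jcal^*$.

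\section{A Global Approximation Scheme}\label{sc:alg}

Let $\delta\le1/4$ be a power of $1/4$, and set
\[
h\coloneqq\delta^2,\qquad\tau\coloneqq\delta^3,\qquad X_h\coloneqq\Omega_1\cap h\Z^d .
\]
We divide $\Omega_2$ into closed cubes $E$ of side $\tau/(2d\Lambda)$, called \emph{cells}. For all $x\in X_h$ and all cells, we compute $\hat b(x,E)\in\tau\Z$ and $\hat\jmath(x,E)\in\delta|E|\,\Z^m$ such that
\begin{equation}\label{eq:round}
|\hat b(x,E)-b(x,y)|\le\tau\quad\text{for }y\in E,\qquad
\Bigl|\hat\jmath(x,E)-\int_Ej(x,y)\dd\mud(y)\Bigr|_\infty\le\delta|E| .
\end{equation}
A \emph{discrete potential} is a map $X_h\to\tau\Z\cap[-d\Lambda,d\Lambda]$. Let $\alpha^*$ be the discrete potential obtained by restricting and rounding $\alpha^\circ$. If $x$ is a grid point nearest to $T_{\alpha^\circ}(y)$, then
\begin{equation}\label{eq:nearest}
\alpha^\circ(x)+b(x,y)\ge u_{\alpha^\circ}(y)-Ch .
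\end{equation}
Hence the same holds for $x=T_{\alpha^*}(y)$, with a larger $C$. Corollary~\ref{co:near} gives
\begin{equation}\label{eq:disc}
\Jcal(\alpha^*)\le\Jcal^*+C\delta .
\end{equation}

\subsection{Cuts, Marks, and Runs}

The algorithm recursively cuts the set of \emph{sources} in two. At each cut, it guesses a few inequalities for the unknown potential and uses them to decide which half serves which cell.

A \emph{node} consists of a nonempty set $Q\subset X_h$, bounds $\lo\le\up$ on $Q$, and a set $\Ecal$ of cells. At the \emph{root}, $Q=X_h$, $\lo\equiv-d\Lambda$, $\up\equiv d\Lambda$, and $\Ecal$ contains all cells. If $Q=\{x\}$, the node is a \emph{leaf}. In this case, we put $\Ccal(E)=\{x\}$ for $E\in\Ecal$ and call these cells \emph{settled}.

At any other node, let $L\coloneqq\diam Q\in[h,1]$. Let $i$ be the first coordinate in which this diameter is attained, and let $I$ be the middle third of $[\min_Qx_i,\max_Qx_i]$. Let $N\in\N$ be a parameter.

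\begin{definition}\label{df:move}
A \emph{move} consists of a partition $Q^-=\{x\in Q\colon x_i\le t\}$, $Q^+=Q\setminus Q^-$ with $t\in I$, and of at most $N$ marks. There are two kinds of marks, both with a value $a\in\tau\Z\cap[-3d\Lambda,3d\Lambda]$:
\begin{enumerate}
\item a \emph{lower mark} $(x,a)$, with $x\in Q$, replaces $\lo(x)$ by $\max\{\lo(x),a\}$;
\item an \emph{upper mark} $(E',a)$, with $E'$ any cell, replaces $\up(x)$ by $\min\{\up(x),a-\hat b(x,E')\}$ for all $x\in Q$.
\end{enumerate}
We require that the new bounds satisfy $\lo\le\up$. With these bounds, the \emph{candidates} of $E\in\Ecal$ form the nonempty set
\begin{equation}\label{eq:cand}
\Ccal(E)\coloneqq\Bigl\{x\in Q\colon\up(x)+\hat b(x,E)+2\tau\ge\max_{x'\in Q}\bigl(\lo(x')+\hat b(x',E)\bigr)\Bigr\}.
\end{equation}
The move creates two children with source sets $Q^\pm$. They inherit the new bounds and the cells $E\in\Ecal$ with $\Ccal(E)\subset Q^\pm$. The remaining cells of $\Ecal$ are \emph{settled}.
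\end{definition}

A \emph{run} starts at the root and chooses a move at every node that is not a leaf. Each cell is settled exactly once. The \emph{outcome} of the run is the pair
\[
w\coloneqq\sum_E\hat\jmath(x_E,E),\qquad e\coloneqq\Lambda\sum_E|E|\diam\Ccal(E).
\]
Here $\Ccal(E)$ is taken at the node where $E$ is settled, and $x_E$ is its lexicographically first element. A discrete potential is \emph{compatible} with the run if it lies between the bounds at all leaves. Since bounds only become tighter, it then lies between the bounds at all nodes. The lower bounds at the leaves always define a compatible potential.

\begin{lemma}\label{lm:sound}
Let $\alpha$ be a discrete potential.
\begin{itemize}
\item[i.] If $\lo\le\alpha\le\up$ on $Q$ after a move, $y\in E\in\Ecal$, and $T_\alpha(y)\in Q$, then $T_\alpha(y)\in\Ccal(E)$.
\item[ii.] If $\alpha$ is compatible with a run with outcome $(w,e)$, then $|\Jcal(\alpha)-\Phi(w)|\le e+\delta$.
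\end{itemize}
\end{lemma}

\begin{proof}
For $x=T_\alpha(y)$ and $x'\in Q$, we have
\[
\up(x)+\hat b(x,E)+\tau\ge\alpha(x)+b(x,y)\ge\alpha(x')+b(x',y)\ge\lo(x')+\hat b(x',E)-\tau,
\]
which is i. By induction from the root, $T_\alpha(y)\in\Ccal(E)$ for a.e.\ $y\in E$ at the node where $E$ is settled. Thus $|T_\alpha-x_E|_\infty\le\diam\Ccal(E)$ a.e.\ on $E$. Now ii.\ follows from \eqref{eq:round} and the Lipschitz bounds on $j$ and $\Phi$.
\end{proof}

\subsection{Existence of a Good Cut}

We now show that every potential admits a move with few marks and a small error.

\begin{proposition}\label{pp:cut}
Let $N=\lceil C_0\,\delta^{-(d-1)/2}\log(1/\delta)\rceil$ with $C_0=C_0(d,\Lambda)$ sufficiently large. Let $\alpha$ be a discrete potential, and write $T=T_\alpha$ and $U=U_\alpha$. Consider a node that is not a leaf, with $\lo\le\alpha\le\up$ on $Q$ and $T\in Q$ a.e.\ on each cell of $\Ecal$. Then there is a move that preserves $\lo\le\alpha\le\up$ and whose settled cells satisfy
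\begin{equation}\label{eq:cut}
\sum_{E\text{ settled}}|E|\diam\Ccal(E)\le C\int_{\{T\in Q\}}\Bigl(L\delta+\frac1L\,W^U_{L\delta}(y)^2\Bigr)\dd y .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: Rescaling.} Fix $x_Q\in Q$ and define, for $x\in Q$,
\[
f_x(y)\coloneqq\frac{\alpha(x)+b(x,y)-b(x_Q,y)}L+\frac{\Lambda_1+1}2|y|^2,\qquad V\coloneqq\max_{x\in Q}f_x .
\]
By \eqref{eq:twist}, each $f_x$ is $1$-strongly convex, $\nabla f_x$ is $K$-Lipschitz and bounded by $C$, and
\begin{equation}\label{eq:twist2}
|x-x'|\le\Lambda L\,|\nabla f_x(y)-\nabla f_{x'}(y)| .
\end{equation}
Let $G$ be the set of interior points $y$ at which $U$ is differentiable and $T(y)\in Q$. Near such a point, $V=f_{T(y)}$. Since $V$ is $1$-strongly convex, $|y-y'|\le|\nabla V(y)-\nabla V(y')|$ on $G$. Together with \eqref{eq:twist2}, this gives
\begin{equation}\label{eq:minty}
|T(y)-T(y')|\le\Lambda(1+K)L\,|\nabla V(y)-\nabla V(y')|\qquad\text{for }y,y'\in G.
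\end{equation}
Furthermore,
\[
U-LV=\Bigl[u_\alpha-\max_{x\in Q}\bigl(\alpha(x)+b(x,\cdot)\bigr)\Bigr]+\Bigl[b(x_Q,\cdot)+\frac{K-L(\Lambda_1+1)}2|\cdot|^2\Bigr].
\]
The first bracket is nonnegative and vanishes near each $y\in G$. The second is convex. Hence $U-LV$ lies above its tangent plane at $y$, and $q\in\partial_\delta V(y)$ implies $\nabla U(y)+L(q-\nabla V(y))\in\partial_{L\delta}U(y)$. As $L\le1$, we obtain
\begin{equation}\label{eq:compare}
L\,W^V_\delta\le W^U_{L\delta}\qquad\text{on }G.
\end{equation}

\emph{Step 2: The marks associated with a slope.} Let $V^*(p)=\max_{z\in\Omega_2}(p\cdot z-V(z))$ for $p\in\R^d$. By strong convexity, the maximizer is $z=\nabla V^*(p)$, and $\nabla V^*$ is $1$-Lipschitz. Optimality of $z$ means that $p$ is the sum of an outer normal to $\Omega_2$ at $z$ and a convex combination of gradients $\nabla f_x(z)$ with $f_x(z)=V(z)$. By Carath\'eodory's theorem, a set $A_p\subset Q$ of at most $d+1$ such sources suffices. By convexity,
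\begin{equation}\label{eq:lowmark}
\max_{x\in A_p}f_x(y)\ge V(z)+p\cdot(y-z)=p\cdot y-V^*(p)\qquad\text{for all }y\in\Omega_2 .
\end{equation}
To \emph{sample} $p$ means to place the lower marks $(x,\alpha(x))$ for $x\in A_p$, and the upper mark $(E',a)$, where $E'$ is a cell containing $z$ and $a=\max_{x\in Q}(\alpha(x)+\hat b(x,E'))$. These at most $d+2$ marks preserve $\lo\le\alpha\le\up$.

Let $E\in\Ecal$, $y\in E\cap G$, and $x\in\Ccal(E)$. Set
\[
q\coloneqq\nabla f_x(y),\qquad D(p)\coloneqq V(y)+V^*(p)-p\cdot y .
\]
The function $D$ is convex and nonnegative, has a $1$-Lipschitz gradient, and vanishes at $\nabla V(y)$. Moreover, $\{D\le\delta\}=\partial_\delta V(y)$. We claim that any two sampled slopes $p,p'$ satisfy
\begin{equation}\label{eq:test}
D(p)+\nabla D(p)\cdot(q-p)\le D(p')+6\delta .
\end{equation}
Let $z=\nabla V^*(p)$ and $\beta=(\up(x)-\alpha(x))/L$, and recall that $\tau\le L\delta$. The upper mark of $p$ gives
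\[
f_x(z)+\beta\le V(z)+2\delta .
\]
The lower marks of $p'$, together with \eqref{eq:cand} and \eqref{eq:lowmark}, give
\[
f_x(y)+\beta\ge V(y)-D(p')-4\delta .
\]
Since $f_x(z)\ge f_x(y)+q\cdot(z-y)$, it follows that $V(y)-V(z)+q\cdot(z-y)\le D(p')+6\delta$. This is \eqref{eq:test}, because $\nabla D(p)=z-y$ and $V^*(p)=p\cdot z-V(z)$.

\emph{Step 3: Choice of the samples.} Put
\[
r\coloneqq\sqrt\delta,\qquad\kappa\coloneqq6d+35,\qquad M\coloneqq4\Lambda_1\kappa .
\]
Let $t\in I$. For $s\in\{r,2r,4r,\dots,1\}$, we call a cube $B=s(k+[0,1]^d)$, $k\in\Z^d$, \emph{critical} if some $y\in G$ satisfies
\[
\nabla V(y)\in B\qquad\text{and}\qquad|T_i(y)-t|\le MLs .
\]
For every critical cube, we sample all points of $r\Z^d$ on the boundaries of the concentric cubes $3B$ and $\kappa B$. These are at most $C(s/r)^{d-1}$ points. Since $\kappa$ is odd, both cubes have their vertices in $r\Z^d$. Thus every point of either boundary is within $\sqrt d\,r$ of a sample on that boundary.

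At most $Cs^{-d}$ cubes of side $s$ meet $\nabla V(G)$. By \eqref{eq:minty}, each of them is critical only for $t$ in an interval of length $CLs$. As $I$ has length $L/3$, the average number of marks over $t\in I$ is at most
\begin{equation}\label{eq:count}
C\sum_ss^{-d}\cdot s\cdot(s/r)^{d-1}\le C\delta^{-(d-1)/2}\log(1/\delta).
\end{equation}

\emph{Step 4: Localization of the candidates.} Let $E,y,x,q,D$ be as in Step~2. Let $s$ be the smallest of the numbers $r,2r,4r,\dots$ with
\[
s>W^V_\delta(y)\qquad\text{and}\qquad MLs\ge|T_i(y)-t| .
\]
We claim that
\begin{equation}\label{eq:local}
|x-T(y)|\le MLs/4 .
\end{equation}
For $s>1$, this follows from $\diam Q=L$. Let $s\le1$, and let $B$ be a cube of side $s$ from Step~3 that contains $p_0\coloneqq\nabla V(y)$. Then $B$ is critical. Since $s>W^V_\delta(y)$, we have
\[
\lambda\coloneqq\min_{\partial(3B)}D>\delta .
\]
A nonnegative function on $\R^d$ with $1$-Lipschitz gradient satisfies $|\nabla D|^2\le2D$. Hence a sample $p'$ within $\sqrt d\,r$ of a minimizer on $\partial(3B)$ satisfies $D(p')\le2\lambda+d\delta$. For this $p'$, the right-hand side of \eqref{eq:test} is at most $(d+8)\lambda$.

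Suppose that $q\notin\kappa B$. The segment from $p_0$ to $q$ meets $\partial(3B)$ at $|\cdot|_\infty$-distance at most $2s$ from $p_0$. It meets $\partial(\kappa B)$ in a point $q_0$ at distance at least $(\kappa-1)s/2$. By convexity, $D(q_0)\ge(\kappa-1)\lambda/4$. Let $p$ be a sample within $\sqrt d\,r$ of $q_0$, and let $\psi$ be the affine function tangent to $D$ at $p$. Then
\[
\psi(p_0)\le D(p_0)=0,\qquad\psi(q_0)\ge D(q_0)-\frac{d\delta}2\ge\Bigl(d+\frac{17}2\Bigr)\lambda .
\]
Therefore $\psi(q)\ge\psi(q_0)>(d+8)\lambda$, which contradicts \eqref{eq:test}. So $q\in\kappa B$ and $|q-p_0|\le\sqrt d\,\kappa s$. Now \eqref{eq:twist2} gives \eqref{eq:local}.

\emph{Step 5: Averaging.} Let $\omega\coloneqq\max\{r,W^V_\delta\}$. By \eqref{eq:local} and the minimality of $s$,
\[
|x-T(y)|\le\tfrac12\max\bigl\{ML\omega(y),\,|T_i(y)-t|\bigr\}\qquad\text{for all }x\in\Ccal(E),\ y\in E\cap G .
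\]
A settled cell has candidates on both sides of the cut, so one of them satisfies $|x-T(y)|\ge|T_i(y)-t|$. This forces $|T_i(y)-t|\le ML\omega(y)$, and then $\diam\Ccal(E)\le ML\omega(y)$. Almost every point of a cell in $\Ecal$ belongs to $G$. Hence the left-hand side of \eqref{eq:cut} is at most
\[
F(t)\coloneqq\int_GML\omega\,\mathbf 1_{\{|T_i-t|\le ML\omega\}}\dd y .
\]
The average of $F$ over $I$ is at most $6M^2L\int_G\omega^2\dd y$. By \eqref{eq:compare}, this is bounded by the right-hand side of \eqref{eq:cut}. By Markov's inequality, there is a $t\in I$ for which both $F(t)$ and the number of marks are at most three times their averages. In view of \eqref{eq:count}, this $t$ gives the desired move.
\end{proof}

\subsection{The Upper Bound}

\begin{theorem}\label{th:upper}
There is an algorithm which, given an instance and $\eps\in(0,1/2]$, computes a potential $\alpha$ on a finite set and a number $J$ such that
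\[
\Jcal(\alpha)\le\Jcal^*+\eps\qquad\text{and}\qquad|J-\Jcal^*|\le\eps .
\]
The pair $(\pi_\alpha,\mu_\alpha)$ is feasible for \eqref{pr:BK}. The running time is at most
\[
\exp\Bigl(C\eps^{-\frac{d-1}2}\log^{\frac{d+5}2}(1/\eps)+Cm\log(1/\eps)\Bigr),
\]
where $C$ depends only on $d$, $\Lambda$, and the polynomial in Assumption~\ref{as:cost}.
\end{theorem}

\begin{proof}
Take $N$ from Proposition~\ref{pp:cut}. We say that a node has \emph{generation} $k$ if $(2/3)^{k+1}<L\le(2/3)^k$. A move at such a node reduces the extent of the sources in direction $i$ to at most $(2/3)^{k+1}$. Hence every branch of a run contains at most $d$ nodes of each generation. Since $L\ge h$, there are at most $C\log(1/\delta)$ generations.

\emph{A good run exists.} Apply Proposition~\ref{pp:cut} to $\alpha^*$, starting at the root. By Lemma~\ref{lm:sound}.i, its hypotheses pass to the children. We obtain a run with which $\alpha^*$ is compatible. Let $(w^*,e^*)$ be its outcome. For each $y$, the nodes with $T_{\alpha^*}(y)\in Q$ form one branch. Summing \eqref{eq:cut} by generations and using Lemma~\ref{lm:width} with $U=U_{\alpha^*}$, we find
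\begin{equation}\label{eq:estar}
e^*\le C\sum_k\int_{\Omega_2}\Bigl(\delta+(3/2)^{k}\,W^U_{(2/3)^k\delta}(y)^2\Bigr)\dd y\le C\delta\log(1/\delta).
\end{equation}

\emph{All outcomes can be listed.} For a given node, consider the runs that start there, with outcomes summed over its cells only. We compute a table of all their outcomes, and store for each of them the lower bounds at the leaves of one run that attains it. At a leaf, this is immediate. At any other node, we go through all moves. For each move, we recursively compute the tables of both children. We then form all sums of one entry from each table and the contribution of the settled cells. This yields all outcomes, because the moves below the two children can be chosen independently.

The outcomes lie in bounded parts of fixed lattices, so a table has at most $\delta^{-Cm}$ entries. There are at most $\delta^{-CN}$ moves at a node, and the recursion has depth at most $C\log(1/\delta)$. The total time is therefore at most
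\begin{equation}\label{eq:time}
\exp\bigl(CN\log^2(1/\delta)+Cm\log(1/\delta)\bigr).
\end{equation}

\emph{Output.} For each outcome $(w,e)$ at the root, we evaluate $\Phi(w)+e$ to accuracy $\delta$. We return the smallest value $J$ and the potential $\alpha$ stored with it. By Lemma~\ref{lm:feasible}, Lemma~\ref{lm:sound}.ii, \eqref{eq:disc}, and \eqref{eq:estar},
\[
\Jcal^*\le\Jcal(\alpha)\le J+2\delta\le\Phi(w^*)+e^*+3\delta\le\Jcal(\alpha^*)+2e^*+4\delta\le\Jcal^*+C\delta\log(1/\delta).
\]
Choose the largest admissible $\delta$ for which the last error term and $2\delta$ are at most $\eps$. Then $1/\delta\le C\eps^{-1}\log(1/\eps)$, and \eqref{eq:time} gives the claimed time.
\end{proof}

\subsection{The Case of Exact Data}

If a nonnegative misfit vanishes on some optimal plan, no guessing is needed.

\begin{theorem}\label{th:exact}
For linear instances with $j\ge0$ and $\Jcal^*=0$, a potential $\alpha$ on a finite set with $\Jcal(\alpha)\le\eps$ can be computed in time polynomial in $1/\eps$.
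\end{theorem}

\begin{proof}
Let $Z(E)\coloneqq\{x\in X_h\colon\hat\jmath(x,E)\le(\Lambda+1)\delta|E|\}$. If $\mud(E)>0$, choose $y\in E$ with $j(T_{\alpha^\circ}(y),y)=0$. Otherwise, choose any $y\in E$ at which $T_{\alpha^\circ}$ is defined. In both cases, a grid point nearest to $T_{\alpha^\circ}(y)$ belongs to $Z(E)$. By \eqref{eq:nearest}, there is a constant $C_1=C_1(d,\Lambda)\in\N$ such that $\alpha^*$ solves the system
\begin{equation}\label{eq:tropical}
\alpha(x)+\hat b(x,E)\le\max_{x'\in Z(E)}\bigl(\alpha(x')+\hat b(x',E)\bigr)+C_1h\qquad\text{for all }x\in X_h\text{ and all }E.
\end{equation}
Start with $\alpha\equiv d\Lambda$. As long as \eqref{eq:tropical} fails for some $(x,E)$, decrease $\alpha(x)$ by $\tau$. The right-hand side is monotone in $\alpha$. So if $\alpha\ge\alpha^*$, a violation at $x$ implies $\alpha(x)\ge\alpha^*(x)+\tau$. Thus $\alpha\ge\alpha^*$ throughout, and the iteration reaches a solution after at most $\delta^{-C}$ steps.

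On each cell, let $S$ be a maximizer of the right-hand side of \eqref{eq:tropical}. Then $\int j(S(y),y)\dd\mud\le(\Lambda+2)\delta$, and Corollary~\ref{co:near} gives $\int|S-T_\alpha|\dd\mud\le C\sqrt h=C\delta$. Hence $\Jcal(\alpha)\le C\delta$, and it suffices to take $\delta$ proportional to $\eps$.
\end{proof}

\section{Optimality of the Exponent}\label{sc:low}

We use the following promise problem, which depends on $\xi>0$ and $\Delta\in\N$. The input is a 3-CNF formula with $k$ clauses in which each variable occurs at most $\Delta$ times. One has to distinguish satisfiable formulas from those for which every assignment violates at least $\xi k$ clauses.
\begin{itemize}
\item Gap-ETH \cite{DinurGap,MR} asserts that, for some $\xi$, $\Delta$, and $c_*>0$, this cannot be done in time $O(2^{c_*k})$. The bound on the occurrences is no restriction, by the linear-size reduction of \cite{PY}.
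\item ETH, together with the sparsification lemma \cite{IPZ}, excludes algorithms for 3-SAT with time $2^{o(k)}$. Dinur's PCP theorem \cite{DinurPCP} and \cite{PY} reduce 3-SAT to the promise problem, for some $\xi$ and $\Delta$, and increase the size by a polylogarithmic factor. Hence, under ETH, the promise problem cannot be solved in time $O(2^{k/\log^Ak})$ for some constant $A$.
\end{itemize}

\subsection{A Selection Problem on the Lattice}

\begin{definition}
A \emph{layout} is a finite subgraph of the lattice graph $\Z^d$, together with a set of \emph{states} at each vertex $v$. A state is a set of edges at $v$ that does not contain two opposite edges. We identify it with the sum $\sigma\in\{-1,0,1\}^d$ of the unit vectors pointing from $v$ along these edges.

An \emph{item} is a pair $a=(v,\sigma)$ of a vertex and one of its states. It \emph{claims} the edges of $\sigma$ and has \emph{reward} $r_a=1+|\sigma|_1$. Two distinct items \emph{conflict} if they have the same vertex or claim a common edge. A \emph{selection} is a set of items without conflicts. Its \emph{defects} are the vertices without an item and the unclaimed edges. It is \emph{perfect} if it has no defects.
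\end{definition}

If $R$ is the number of vertices plus the number of edges, then a selection with $\beta$ defects has total reward $R-\beta$.

Conflicts will correspond to violations of $c$-monotonicity by two points. Optimality of a plan, however, requires $c$-cyclical monotonicity. The following two properties will take care of longer cycles.
\begin{itemize}
\item[(L1)] Every vertex has at most one odd coordinate. A vertex with a state of two or more edges has none.
\item[(L2)] Given a perfect selection, direct each edge away from the vertex that claims it. Then no directed walk has more than $8$ edges.
\end{itemize}

\begin{lemma}\label{lm:layout}
From a formula as above, one can compute in polynomial time a layout in $[1,n]^d$ with $n\le Ck^{1/(d-1)}$ that satisfies \textup{(L1)}, \textup{(L2)}, and the following.
\begin{itemize}
\item[i.] If the formula is satisfiable, there is a perfect selection.
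\item[ii.] If there is a selection with $\beta$ defects, then some assignment violates at most $3\Delta\beta$ clauses.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: A cubic network.} We use the standard reduction to 1-in-3-SAT, cf.\ \cite{Schaefer}. A clause $l_1\vee l_2\vee l_3$ holds if and only if four new variables can be chosen so that each of the triples $(\neg l_1,z_1,z_2)$, $(z_2,l_2,z_3)$, $(z_3,z_4,\neg l_3)$ contains exactly one true literal.

We represent each triple by a \emph{constraint junction} and each occurrence of a variable by a \emph{copy junction}. Every junction has three \emph{ports}, each of which is on or off. At a constraint junction exactly one port is on, and at a copy junction all ports agree. We link the copy junctions of each variable in a cycle, allowing loops and double links. We also link each copy junction to its constraint junction. A link requires its two ports to agree, or to disagree if it represents a negated occurrence. There are $O(k)$ ports.

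\emph{Step 2: Drawing the network.} This is a version of the cube wiring in \cite{deBerg}. Let $n_0\le Ck^{1/(d-1)}$ be a multiple of $6$ such that $\mathcal I=\{1,\dots,n_0\}^{d-1}$ has at least as many elements as there are ports. We label the ports injectively by $\mathcal I$ in two ways. In the first labeling, the three ports of each junction are consecutive in direction $e_1$. In the second, the two ports of each link are consecutive in direction $e_1$. Extend the change of labels to a permutation of $\mathcal I$.

By K\H{o}nig's edge coloring theorem, a permutation of a finite product $A\times B$ is a composition of three permutations that change only the $A$-, the $B$-, and the $A$-component, respectively. They can be found in polynomial time. By induction, our permutation is a composition of $2d-3$ permutations, each of which changes a single coordinate.

We regard the last coordinate of $\Z^d$ as height and draw one wire for each port, starting at height $0$. For each factor, we use a slab of height $n_0+1$. A wire with current label $\iota$ enters the slab at position $2\iota+o$, where the offset $o\in\{0,1\}^{d-1}$ is common to all wires and is initially $0$. Suppose that the factor changes $\iota_i$ to $\iota_i'$. Then the wire rises by $\iota_i$, moves parallel to $e_i$ until its $i$-th coordinate is $2\iota_i'+1-o_i$, and rises to the top of the slab. Afterwards, $o_i$ is replaced by $1-o_i$.

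Within a slab, two wires can only meet if they lie in the same plane parallel to $e_i$ and $e_d$. In such a plane, all vertical pieces use different columns, and all horizontal pieces use different heights. So wires meet only in straight crossings of two wires.

At height $0$, we place each junction at the foot of its middle wire and extend the two outer wires horizontally to it. The junction then has a left, a right, and an upward edge. At the top, we join the two wires of each link horizontally. Every link is now a lattice trail with two bends at the top, and the drawing has side length at most $Cn_0$.

\emph{Step 3: States.} The states of a constraint junction are its three single edges, and a port is on if its edge is claimed by the junction. A copy junction has the states $\{\text{left},\text{up}\}$, in which all ports are on, and $\{\text{right}\}$, in which all are off. In both cases, the value of a port corresponds bijectively to whether the junction claims its edge.

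An inner vertex of a link is \emph{passing} if its states are its two single edges. A bend is \emph{reversing} if its states are the empty set and the set of both edges. A crossing is passing for both of its wires, i.e., its four states consist of one horizontal and one vertical edge.

Along a link without defects, the direction of the first edge determines those of all other edges, and both choices are possible. Turning one bend from passing into reversing inverts the relation between the two ports. We make all inner vertices passing, except possibly one bend at the top of each link. We choose its type so that the link enforces its requirement from Step~1.

\emph{Step 4: Subdivision.} Scale the drawing by $10$. Replace the segment from $v$ to $v+10e_i$ that comes from an edge by the lattice path with corners
\[
v,\quad v+4e_i,\quad v+4e_i+2e_{i+1},\quad v+6e_i+2e_{i+1},\quad v+6e_i,\quad v+10e_i,
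\]
where $e_{d+1}=e_1$. These paths meet only at their ends. The old vertices keep their states. The four new bends are reversing, and all other new vertices are passing. As the number of reversals is even, the relations between the ports are unchanged. Finally, translate the drawing into $[1,n]^d$ by a vector with even coordinates.

Property (L1) is clear. A directed walk cannot pass through a reversing vertex. If we split the graph at the new bends, it falls into paths with two edges and stars whose legs have four edges. This proves (L2).

A satisfying assignment determines the states of the junctions and extends along all links, which proves i. For ii., call a variable \emph{damaged} if a link at one of its copy junctions contains a defect, endpoints included. Each defect lies on at most three links, so at most $3\beta$ variables are damaged. The copy junctions of any other variable agree and define its value. Give the damaged variables arbitrary values. Every triple without a damaged variable is then satisfied. Each variable appears in the triples of at most $\Delta$ clauses, which proves ii.
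\end{proof}

\subsection{Realization by Optimal Transport Plans}

Let $P(x,y)\coloneqq\nabla_yb(x,y)$. By \eqref{eq:twist}, the map $P(\cdot,y)$ is bi-Lipschitz, vanishes at $x_0$, and has norm at least $1/(2\Lambda)$ on $\partial\Omega_1$. By invariance of domain, its image contains the open ball of radius $1/(2\Lambda)$ around $0$.

Set $\eta\coloneqq1/(36(d+2))$. Let $\theta\le\eta$, $\varrho\le\theta/2$, and $\ell_0$ be reciprocals of integers. They are chosen sufficiently small in this order, depending only on $d$ and $\Lambda$. Given a layout in $[1,n]^d$, put $\ell\coloneqq\ell_0/n$. For each item $a=(v,\sigma)$, define
\begin{gather*}
y_a\coloneqq\ell(v-\theta\sigma),\qquad p_a\coloneqq\ell\bigl(v+(\tfrac12+\eta)\sigma\bigr),\\
\Ucal_a\coloneqq\{(x,y)\colon|P(x,\ell v)-p_a|<\varrho\ell,\ |y-y_a|<\varrho\ell\}.
\end{gather*}
The open balls $B(y_a,\varrho\ell)$ are disjoint and lie in $\Omega_2$. Since $|p_a|\le C\ell_0$, there is a point $x_a\in\Omega_1$ with $P(x_a,\ell v)=p_a$.

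\begin{lemma}\label{lm:realize}
Suppose that the layout satisfies \textup{(L1)} and \textup{(L2)}.
\begin{itemize}
\item[i.] If $\pi$ solves \eqref{pr:K} for some marginals, then the items $a$ with $\pi(\Ucal_a)>0$ form a selection.
\item[ii.] For every perfect selection, there is a potential $\alpha$ on the set of its points $x_a$ such that, for each selected $a$ and each $y\in B(y_a,\varrho\ell)$, the unique maximizer of $\alpha+b(\cdot,y)$ is $x_a$.
\end{itemize}
\end{lemma}

\begin{proof}
If $(x,y)\in\Ucal_a$, then $|x-x_0|\le\Lambda|P(x,\ell v)|\le C\ell_0$. By \eqref{eq:twist}, it follows that
\begin{equation}\label{eq:flat}
P(x,\cdot)\text{ is $C\ell_0$-Lipschitz on }\Omega_2 .
\end{equation}

To prove i., let $a=(v,\sigma)$ and $a'=(v',\sigma')$ conflict. If $v=v'$, then
\[
\ell^{-2}(p_a-p_{a'})\cdot(y_a-y_{a'})=-\theta(\tfrac12+\eta)|\sigma-\sigma'|^2\le-\theta/2 .
\]
Otherwise, $v'-v$ is a unit vector with $(\sigma-\sigma')\cdot(v'-v)=2$, and the same quantity equals
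\[
-2\eta+2\theta-\theta(\tfrac12+\eta)|\sigma-\sigma'|^2\le-2\eta\le-\theta/2 .
\]
Let $(x,y)\in\Ucal_a$, $(x',y')\in\Ucal_{a'}$, and $y_t=y'+t(y-y')$. The points $y_t$, $t\in[0,1]$, lie within $C\ell$ of $\ell v$ and $\ell v'$. So \eqref{eq:flat} gives
\begin{align*}
b(x,y)+b(x',y')-b(x,y')-b(x',y)&=\int_0^1\bigl(P(x,y_t)-P(x',y_t)\bigr)\cdot(y-y')\dd t\\
&\le\ell^2\bigl(-\theta/2+C(\varrho+\ell_0)\bigr)<0 .
\end{align*}
The support of an optimal plan is $c$-cyclically monotone \cite[Theorem~5.10]{Villani}. Hence it cannot contain both points.

To prove ii., let $H(v)\in\{0,\dots,8\}$ be the length of a longest directed walk that ends at $v$. For the selected item $a=(v,\sigma)$, define
\[
g_v(y)\coloneqq\ell^2\bigl(\tfrac12|v|^2+2\eta H(v)\bigr)+b(x_a,y)-b(x_a,\ell v).
\]
Let $a'=(v',\sigma')$ be another selected item, $z\coloneqq v'-v$, and $y\in B(y_{a'},\varrho\ell)$. Then $|z|\ge1$, $|y-\ell v'|\le C\theta\ell$, and $|p_{a'}-p_a|\le C\ell|z|$. We expand $g_v$ at $\ell v$ and $g_{v'}$ at $\ell v'$. By \eqref{eq:flat},
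\begin{equation}\label{eq:gap}
\ell^{-2}\bigl(g_{v'}(y)-g_v(y)\bigr)\ge\Bigl[\zeta-\eta\,\sigma\cdot z+2\eta\bigl(H(v')-H(v)\bigr)\Bigr]-C(\theta+\ell_0)|z|^2,
\end{equation}
where $\zeta\coloneqq\frac12\sum_iz_i(z_i-\sigma_i)$. Each product $z_i(z_i-\sigma_i)$ is a nonnegative integer. We claim that the bracket is at least $\eta|z|^2$.

If $\zeta=0$, then $z_i\in\{0,\sigma_i\}$ for all $i$. If two entries of $z$ were nonzero, then $v$ would have no odd coordinate by (L1), and $v'$ would have two. This contradicts (L1). Thus $z$ is a unit vector, and $v$ claims the edge to $v'$. So $H(v')\ge H(v)+1$, and the bracket is at least $\eta$.

Otherwise $\zeta\ge1/2$. From $\sigma\cdot z\le(d+|z|^2)/2$, we get $|z|^2\le4\zeta+d\le(2d+4)\zeta$, i.e., $\zeta\ge18\eta|z|^2$. Since $\sigma\cdot z\le|z|^2$, the bracket is at least $17\eta|z|^2-16\eta\ge\eta|z|^2$.

For small $\theta$ and $\ell_0$, \eqref{eq:gap} now shows that $g_{v'}>g_v$ on $B(y_{a'},\varrho\ell)$. By symmetry, $g_{v'}-g_v$ changes sign, so $x_a\ne x_{a'}$. Hence $\alpha(x_a)\coloneqq g_v-b(x_a,\cdot)$ is a well-defined potential with the desired property.
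\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{th:lower}
Fix $d\ge2$ and any cost satisfying Assumption~\ref{as:cost}. Let $\mud$ be the Lebesgue measure. Consider the task of computing $\Jcal^*$ up to an error $\eps$ for linear instances.
\begin{itemize}
\item[i.] Under Gap-ETH, there is a $c_0>0$ such that no algorithm does this in time $O(\exp(c_0\eps^{-(d-1)/2}))$.
\item[ii.] Under ETH, there is an $A_0>0$ such that no algorithm does this in time $O(\exp(\eps^{-(d-1)/2}/\log^{A_0}(1/\eps)))$.
\end{itemize}
\end{theorem}

\begin{proof}
Given a formula, take the layout from Lemma~\ref{lm:layout}. With $c_1=1/(d(d+1)\Lambda)$, set
\[
j(x,y)\coloneqq-c_1\sum_{a=(v,\sigma)}r_a\Bigl(\varrho\ell-\max\bigl\{|P(x,\ell v)-p_a|,\,|y-y_a|\bigr\}\Bigr)_+ .
\]
The summands vanish outside the disjoint sets $\Ucal_a$, and $r_a\le d+1$. Hence $j$ defines a linear instance. Let
\[
\nu\coloneqq c_1\int_{\R^d}(\varrho\ell-|y|)_+\dd y\ \ge\ \frac{n^{-(d+1)}}{C} .
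\]
For every feasible plan $\pi$, item $a$ contributes at least $-\nu r_a$ to $\int j\dd\pi$. It contributes nothing if $\pi(\Ucal_a)=0$. By Lemma~\ref{lm:realize}.i, we thus have $\Jcal^*\ge-\nu(R-\beta)$, where $\beta$ is the least number of defects of a selection. If there is a perfect selection, the potential from Lemma~\ref{lm:realize}.ii attains the value $-\nu R$.

By Lemma~\ref{lm:layout}, it follows that $\Jcal^*=-\nu R$ for satisfiable formulas, whereas
\[
\Jcal^*\ge-\nu R+\frac{\nu\xi k}{3\Delta}
\]
if every assignment violates at least $\xi k$ clauses. Since $n\le Ck^{1/(d-1)}$,
\[
\nu k\ge C^{-1}k^{1-\frac{d+1}{d-1}}=C^{-1}k^{-\frac2{d-1}} .
\]
The two cases are therefore distinguished by an accuracy $\eps$ that is a fixed multiple of $k^{-2/(d-1)}$. For this accuracy, $\eps^{-(d-1)/2}=\Theta(k)$.

The map $P$ can be computed from difference quotients of $c$, and $\nu$ and the integrals of $j$ from Riemann sums. So each query can be answered in time polynomial in $k$ and in the cost and length of the query. An algorithm with running time $\mathcal T(\eps)$ thus solves the promise problem in time $(k\,\mathcal T(\eps))^{O(1)}$. For small $c_0$ and large $A_0$, this contradicts Gap-ETH and ETH, respectively.
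\end{proof}

The same construction applies to the finite-dimensional transportation identification problem of \cite[Section~4]{partIII}. There, the domains are finite, and the objective is
\begin{equation}\label{eq:TI}
\frac12\sum_{(x,y)\in D}\bigl(\pi(x,y)-\pi_{\mathrm d}(x,y)\bigr)^2+\frac\lambda2\sum_{x\in D_1}\bigl(\mu_1(x)-\mu_1^{\mathrm d}(x)\bigr)^2
\end{equation}
with observation domains $D$, $D_1$ and data $\pi_{\mathrm d}$, $\mu_1^{\mathrm d}$.

\begin{corollary}
Fix $d\ge2$. Let both domains be the uniform grid in $[0,1]^d$ with $n_1$ points, let $\mud$ be uniform, and let $c=|x-y|^2/2$. Then minimizing \eqref{eq:TI} over the feasible set of \eqref{pr:BK} is NP-hard, even if $D_1=\emptyset$. Under ETH, it cannot be done in time $\exp(o(n_1^{1-1/d}))$, even for data of bit length $O(\log n_1)$ per entry.
\end{corollary}

\begin{proof}
Here $P(x,y)=x-x_0$ and $x_a=x_0+p_a$. So all points $x_a$ and $y_a$ lie on a uniform grid with $n_1\le Ck^{d/(d-1)}$ points. After scaling, we may assume that $\mud$ has mass $1$ at each point. Let $D$ consist of the pairs $(x_a,y_a)$, and set $\pi_{\mathrm d}(x_a,y_a)=r_a+\frac12$. With $t_a=\pi(x_a,y_a)\in[0,1]$, the objective equals
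\[
\frac12\sum_a(r_a+\tfrac12)^2-\sum_a\bigl((r_a+\tfrac12)t_a-\tfrac12t_a^2\bigr).
\]
Each term of the second sum increases from $0$ to $r_a$ on $[0,1]$. By Lemmas~\ref{lm:layout} and~\ref{lm:realize}, this sum reaches $R$ on the feasible set if and only if the formula is satisfiable. This equivalence needs no bound on $\Delta$, so both claims follow.
\end{proof}

\begin{remark}
\leavevmode
\begin{itemize}
\item Theorems~\ref{th:upper} and~\ref{th:lower} determine the logarithm of the running time up to a polylogarithmic factor. We do not know the correct power of the logarithm.
\item Theorem~\ref{th:lower} does not depend on the method. In particular, no quadratic or entropic regularization of the lower level can lead to a faster global solver for \eqref{pr:BK}, unless ETH fails.
\item Theorem~\ref{th:upper} is a worst-case result with large constants, and we do not claim that its algorithm is practical. It covers neither tracking in the total variation norm, which is not of the form \eqref{eq:J}, nor singular marginals $\mud$, nor the untwisted cost $|x-y|$.
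\end{itemize}
\end{remark}

\end{document}
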